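\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{tdef}[thm]{Definition}
\newtheorem{assmp}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ol}{\overline}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large\bf Sensitivity and Universality of the Mean-Field Limit of\\[3pt]
Multi-Rate Loss Systems Under Power-of-$d$ Routing}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study $N$ identical loss servers shared by jobs of several sizes. Each job is offered to the server with the largest vacancy among $d\ge2$ sampled at random. When all jobs have one size, the mean-field equation (MFE) is known to have a unique fixed point, which depends on the service time distribution only through its mean. We show that with several sizes the MFE can approximate any dynamics, and that these dynamics can be prescribed separately for different distributions. Take finitely many distinct phase-type distributions of mean one and, for each, an inward-pointing $C^1$ vector field on a ball. We construct a single system whose MFE, under each distribution, reproduces the corresponding field on its global attractor, up to an arbitrarily small $C^1$ error and a change of time scale. For any two such distributions there is a system in which, for large $N$, the stationary blocking probability of one class is close to $0$ under the first and close to $1$ under the second. Even with exponential service times there can be any number of stable fixed points, or a limit cycle that keeps the servers correlated in the steady state. The systems we construct have many job classes and are heavily overloaded.
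\end{abstract}

\noindent AMS Classification: Primary 60K35; Secondary 60K25, 90B22, 34E15

\section{Introduction}

A cloud provider receives requests for virtual machines of several sizes. Each request must be placed at once on one of $N$ servers of capacity $C$, or be turned away. Under power-of-$d$ routing the dispatcher samples $d$ servers and offers the job to the one with the most free capacity. The provider wants to know the steady-state probability that a job of a given size is blocked.

For large $N$ this probability is computed from the mean-field equation (MFE), which governs the empirical distribution of the server states as $N\to\infty$. The computation relies on four properties.
\begin{itemize}
\item[(P1)] The MFE has a unique fixed point.
\item[(P2)] The fixed point attracts every solution.
\item[(P3)] The stationary empirical distribution converges to the fixed point, so that the servers become independent.
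\item[(P4)] The occupancy distribution at the fixed point depends on the service time distribution only through its mean.
\end{itemize}
When all jobs have the same size, (P1)--(P3) hold for exponential service times \cite{xie,mmg}, and Vasantam, Mukhopadhyay and Mazumdar \cite{vmm} established (P1) and (P4) for general service times. When $d=1$ the servers are independent and insensitive whatever the sizes are \cite{kaufman}. It has been expected that the two cases can be combined. Xie et al.\ \cite{xie} analyze several sizes under an asymptotic independence ansatz, and the last section of \cite{vmm} states that its results carry over to multi-class systems.

We show that, for every $d\ge2$, each of the four properties fails in some system with several sizes. All four failures follow from one theorem: by a choice of sizes and arrival rates, the long-time behavior of the MFE can be prescribed up to a small error, separately for each of finitely many phase-type distributions with the same mean. The servers are identical, there is one resource, and all classes share one service time distribution. The examples do need many classes and heavy overload.

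\subsection{Related Literature}

Power-of-$d$ routing was introduced for queues in \cite{vdk,mit}, and for loss systems in \cite{turner}. For several job sizes and exponential service times, the mean-field limit is derived in \cite{mkmg}. The equilibrium computed in \cite{xie} under the independence ansatz was conjectured to be the limit of the steady state; see the account in \cite[Section~1.1]{stolyar}. The ansatz comes from \cite{blp1}, and some cases for queues are proved in \cite{blp2}. Global attraction has also been proved for queues with hyperexponential job sizes \cite{vanhoudt}, and recently for loss systems with retrials, one job size and exponential service times \cite{cuesta}. Other placement rules for several sizes are studied in \cite{stolyar,psychas}.

Multiple stable equilibria are known in loss networks in which rerouted calls consume extra resources \cite{ghk,mr}, or in which customers move between nodes \cite{afrt}. Periodic behavior is known in mean-field networks of priority queues \cite{rsv}. That a unique fixed point need not describe the steady state is pointed out in \cite{blb}. In our model a job is offered to one server, never moves, and uses the same resources wherever it is placed.

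The form of our main theorem goes back to Smale \cite{smale}, who embedded arbitrary dynamics in equations of competing species. Pol\'a\v cik \cite{polacik} realized vector fields on invariant manifolds of parabolic equations. We use Fenichel's theory of slow manifolds \cite{fen71,fen79}, and the finite-difference argument for approximation by ridge functions from \cite{llps}. Amplifying a small bias by a string of driven steps resembles kinetic proofreading \cite{hopfield}.

\subsection{Contributions and Organization of the paper}

The main result is Theorem~\ref{thm:main}. For every $d\ge2$, and for phase-type distributions of mean one, it has three consequences.
\begin{itemize}
\item Any finitely many distinct distributions can be made to give nearly arbitrary stationary blocking probabilities for one class of one system (Theorem~\ref{thm:sens}). So no statistic short of the whole distribution can replace the mean in (P4).
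\item For any one distribution, including the exponential, there are systems with any number of stable fixed points and with mixing time exponential in $N$ (Theorem~\ref{thm:multi}).
\item For any one distribution there is a system whose steady state concentrates on a limit cycle, although the fixed point is unique (Theorem~\ref{thm:cycle}). This disproves the independence ansatz for the model of \cite{xie}.
\end{itemize}

The construction uses large jobs as a memory. They arrive so fast that a departing one is replaced at once, nearly always by the largest class that fits. A server therefore keeps a complementary pair of large sizes for a long time, and we call this pair its \emph{mode}. Rare replacement errors move the server along a path of modes. The room left by the pair fixes the server's rank under the routing policy, and hence the rate at which it receives a small job, called a \emph{token}. A token obstructs a move into a mode that leaves no room. This gives a slight bias, which depends on the masses of the other modes and on the service time distribution. Along a string of modes the biases multiply, and we assemble arbitrary transition rates from them.

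Sections~\ref{sec:model} and~\ref{sec:frame} give the model and the notation. Section~\ref{sec:mf} gives the MFE and states the results. Section~\ref{sec:prelim} contains three preliminary lemmas. The system is built in Section~\ref{sec:build}, and the main theorem is proved in Section~\ref{sec:reduce}. Section~\ref{sec:conseq} derives the consequences, and Section~\ref{sec:concl} concludes.

\section{System model and the routing policy}
\label{sec:model}

There are $N$ servers of integer capacity $C$ and finitely many job classes. Jobs of class $j$ have integer size $b_j$, $1\le b_j\le C$, and arrive in independent Poisson streams of rates $N\lambda_j$. We call $(C,(b_j,\lambda_j)_j)$ a \emph{system}. An admitted job holds $b_j$ units at its server until its service ends. The \emph{vacancy} of a server is its unused capacity. Service times are independent and have the same distribution $G$ for all classes. We write $\ol G=1-G$. The integer $d\ge2$ is fixed throughout.

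\begin{tdef}[Power-of-$d$ routing]
Each arrival samples $d$ servers uniformly with replacement and selects one of largest vacancy, with ties resolved uniformly. The job is admitted there if it fits, and is blocked otherwise.
\end{tdef}

\begin{assmp}
\label{ass:ph}
Every service time distribution considered is of phase type and has mean one. That is, it is the absorption time of a finite Markov chain started in its transient states, called phases, each of which is visited with positive probability.
\end{assmp}

This includes the exponential distribution and the mixed-Erlang distributions used in \cite{vmm}.

\section{Mathematical framework}
\label{sec:frame}

For a finite set $S$, let $\Delta(S)$ be the simplex of probability row vectors on $S$, and let $E(S)$ be its affine hull. Neighborhoods and vector fields are taken in $E(S)$. We put $\Delta_m=\Delta(\{0,\dots,m\})$. A matrix is \emph{stable} if its eigenvalues have negative real parts.

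A solution of $\dot x=f(x)$ is \emph{entire} if it is defined for all real times. A set is \emph{invariant} if it is a union of entire solutions. For a $C^1$ field $f$ on a simplex $\Delta$, let $\A(f)$ be the largest invariant subset of $\Delta$. If solutions cannot leave $\Delta$, then $\A(f)$ is the \emph{global attractor}. It attracts all solutions uniformly and supports every invariant probability measure. We say that sets $\K_n$ \emph{approach} a set $D$ if $\sup_{x\in\K_n}\mathrm{dist}(x,D)\to0$. We use two elementary facts.
\begin{itemize}
\item[(F1)] If $f_n\to f$ uniformly near $\Delta$, and invariant sets $\K_n$ of $f_n$ approach $\Delta$, then they approach $\A(f)$.
\item[(F2)] Suppose solutions cannot leave $\Delta$. A compact invariant set $D$ that is asymptotically stable within $\A(f)$ is asymptotically stable in $\Delta$.
\end{itemize}
The first follows from the Arzel\`a--Ascoli theorem. For the second, suppose that solutions starting ever closer to $D$ reach a fixed small distance $r$ from it. Shifting time and passing to a limit gives a solution in $\A(f)$ that stays within $r$ of $D$ for $t\le0$ and is at distance $r$ at $t=0$. This is impossible, because $D$ uniformly attracts its $r$-neighborhood in $\A(f)$. So $D$ is stable. The limit sets of nearby solutions are invariant subsets of that neighborhood, and hence lie in $D$.

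We also use the following case of the persistence theorem for normally hyperbolic manifolds.

\begin{thm}[{\cite{fen71}, \cite[Theorem~4.1]{hps}}]
\label{thm:persist}
Let $f(y,z)$ be a smooth vector field, with $y$ in a torus and $z$ in a ball about $0\in\R^k$. Suppose that for all $y$ we have $f(y,0)=0$ and $Df(y,0)$ has $k$ eigenvalues with negative real part. If $f_n\to f$ in $C^1$, then for large $n$ the field $f_n$ has an invariant graph $z=z_n(y)$, and $z_n\to0$ in $C^1$.
\end{thm}

\section{Mean-field model}
\label{sec:mf}

The state of a server records how many jobs it holds of each class and phase. Let $\U$ be the finite set of states. For $x\in E(\U)$, let $F_v(x)$ be the mass of the states with vacancy at most $v$, and set
\begin{equation}
\label{eq:W}
W_v(x)=\sum_{i=0}^{d-1}F_v(x)^iF_{v-1}(x)^{d-1-i},\qquad B_b(x)=F_{b-1}(x)^d .
\end{equation}
Thus $(F_v-F_{v-1})W_v=F_v^d-F_{v-1}^d$. When the empirical distribution is $x$, a job of size $b$ is blocked with probability $B_b(x)$, and a given server of vacancy $v\ge b_j$ admits class $j$ at rate $\lambda_jW_v(x)$. Let $Q(x)$ be the generator on $\U$ formed by these admissions, the phase changes and the departures. The MFE is
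\begin{equation}
\label{eq:mfe}
\dot x=f(x):=xQ(x),\qquad x\in\Delta(\U).
\end{equation}
Write $\Psi_t$ for its semiflow. The empirical distribution $X^N$ of the $N$ servers is a Markov chain with drift exactly $f$. By the standard exponential estimate for such chains \cite{dn}, for all $T,r>0$ there is $c_*>0$ such that, for large $N$ and every initial state,
\begin{equation}
\label{eq:kurtz}
\Prob\Big(\sup_{t\le T}\|X^N(t)-\Psi_t(X^N(0))\|_1>r\Big)\le e^{-c_*N}.
\end{equation}
The empty state can be reached from every state, so the stationary distribution is unique. By \eqref{eq:kurtz}, every limit point of the stationary laws of $X^N$ is invariant under $\Psi_t$.

\begin{rem}
The proof of insensitivity in \cite{vmm} freezes $x$ and uses the product form of a single server. With several sizes, admitting classes $j$ and $j'$ in the two possible orders gives the factors $W_vW_{v-b_j}$ and $W_vW_{v-b_{j'}}$. These generally differ, so the frozen server is not reversible even for exponential service times.
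\end{rem}

\begin{tdef}
A \emph{birth--death field} on $\Delta_m$ is a vector field
\[
g(c)=\sum_{\sigma=1}^m\big(c_{\sigma-1}q_\sigma^+(c)-c_\sigma q_\sigma^-(c)\big)(\mathbf e_\sigma-\mathbf e_{\sigma-1}),
\]
where the $\mathbf e_\sigma$ are the coordinate vectors and the $q_\sigma^\pm$ are arbitrary positive $C^1$ functions on $\Delta_m$.
\end{tdef}

\begin{thm}[Universality]
\label{thm:main}
Let $d\ge2$, $m\ge1$ and $\eta>0$. Let $G_1,\dots,G_K$ be distinct phase-type distributions of mean one, and let $g_1,\dots,g_K$ be birth--death fields on $\Delta_m$. There are a system, integers $0<v_1<\dots<v_m\le C$, and $\tau>0$ with the following property. For each $k$, let $f_k$ be the field \eqref{eq:mfe} of this system under $G_k$, with state set $\U_k$. Then there are a $C^1$ embedding $\iota_k:\Delta_m\to E(\U_k)$ and a $C^1$ field $\tilde g_k$ on $\Delta_m$ such that
\begin{itemize}
\item[(i)] $f_k(\iota_k(c))=\tau\,D\iota_k(c)\,\tilde g_k(c)$ for all $c$, and $\|\tilde g_k-g_k\|_{C^1}<\eta$;
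\item[(ii)] the global attractor of the MFE is $\A(f_k)=\iota_k(\A(\tilde g_k))$;
\item[(iii)] $|B_{v_\sigma}(\iota_k(c))-(c_0+\dots+c_{\sigma-1})^d|<\eta$ for all $c\in\Delta_m$ and $1\le\sigma\le m$.
\end{itemize}
\end{thm}

By (ii) the MFE has no long-time behavior other than that of $\tilde g_k$. By (iii) this behavior is visible in the blocking probabilities.

\begin{rem}[Arbitrary vector fields]
\label{rem:ball}
Let $D$ be a closed Euclidean ball about the barycenter, contained in the interior of $\Delta_m$. Let $g$ be any $C^1$ field near $D$ that points strictly inward on $\partial D$. Write $g=\sum_\sigma J_\sigma(\mathbf e_\sigma-\mathbf e_{\sigma-1})$. Near $D$ it is the birth--death field with
\[
q^+_\sigma=(J_*+J_\sigma)/c_{\sigma-1},\qquad q^-_\sigma=J_*/c_\sigma,
\]
where $J_*$ is a large constant. In a thin shell around $D$, interpolate with a cutoff function to the rates $q^\pm_\sigma=1$. The distance to the barycenter then has negative derivative off the interior of $D$, and the same holds for all nearby fields. So Theorem~\ref{thm:main} realizes any inward-pointing field on a ball, up to a small $C^1$ error, with the whole attractor inside the ball. Every feature that survives $C^1$ perturbation, such as a horseshoe, occurs in some MFE.
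\end{rem}

\begin{thm}[Sensitivity]
\label{thm:sens}
Let $d\ge2$ and $\eta>0$. Let $G_1,\dots,G_K$ be distinct phase-type distributions of mean one, and let $P_1,\dots,P_K\in[0,1]$. There is a system with a class whose stationary blocking probability under $G_k$ is within $\eta$ of $P_k$, for every $k$ and all large $N$.
\end{thm}

\begin{thm}[Metastability]
\label{thm:multi}
Let $d\ge2$ and $n\ge2$, and let $G$ be phase-type with mean one. There is a system whose MFE has exactly $n$ asymptotically stable fixed points. For some $c_*>0$ and all large $N$, the total variation mixing time of $X^N$ is at least $e^{c_*N}$.
\end{thm}

\begin{thm}[Oscillation]
\label{thm:cycle}
Let $d\ge2$, and let $G$ be phase-type with mean one. There is a system whose MFE has a unique fixed point, and for which the stationary law of $X^N$ converges to the invariant probability measure on a nonconstant periodic orbit. In this system the stationary vacancies of two given servers are not asymptotically independent.
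\end{thm}

\section{Preliminary results}
\label{sec:prelim}

\subsection{Averaging}

The first lemma is the slow-manifold reduction of \cite{fen79}, in a form that can be applied repeatedly. Let $S$ be finite and $f(x)=xQ(x)$. Here $Q$ is any smooth matrix function near $\Delta(S)$ that has zero row sums and is a generator on $\Delta(S)$. Suppose that $S$ is the disjoint union of a set $T$ and of \emph{closed classes} $R_i$, $i\in\bar S$. Closed means that $Q_{uu'}\equiv0$ for $u\in R_i$ and $u'\notin R_i$. Assume the following.
\begin{itemize}
\item[(H1)] For each $y\in\Delta(\bar S)$ there is a zero $e(y)\in\Delta(S)$ of $f$ that gives mass $y_i$ to each $R_i$, and $\A(f)=e(\Delta(\bar S))$.
\item[(H2)] At $x=e(y)$, the submatrix $Q_{TT}$ is stable. So is the restriction of $Df$ to the space $\mathcal Z$ of vectors that vanish on $T$ and sum to zero on each $R_i$.
\end{itemize}
By uniqueness and compactness, $e$ is continuous. By the implicit function theorem, it extends to a smooth family of zeros that vanish on $T$, have class masses $y$, and satisfy (H2). Fix any compact convex neighborhood $V$ of $\Delta(\bar S)$ near which such an extension exists.

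Let $H_{ui}(y)$ be the probability that the chain with the frozen generator $Q(e(y))$, started at $u$, is absorbed in $R_i$. For $y$ outside the simplex, define $H(y)$ by the same linear equations.

\begin{lem}
\label{lem:avg}
Let $f_n=f+\eps_nh_n$, where $\eps_n\downarrow0$ and $h_n\to h$ in $C^1$ near $\Delta(S)\cup e(V)$. For large $n$ there are $C^1$ embeddings $e_n:V\to E(S)$ and fields $\bar f_n$ on $V$ such that
\[
f_n\circ e_n=\eps_n\,De_n\,\bar f_n,\qquad e_n\to e\ \text{ and }\ \bar f_n\to\bar f\ \text{ in }C^1(V),\qquad \bar f(y):=h(e(y))H(y).
\]
If compact invariant sets $\K_n$ of $f_n$ approach $\Delta(S)$, then for large $n$ we have $\K_n=e_n(\bar\K_n)$, where the $\bar\K_n$ are compact invariant sets of $\bar f_n$ that approach $\Delta(\bar S)$.
\end{lem}

\begin{proof}
At $e(y)$ we have $Df[\xi]=\xi Q+e(y)\,DQ[\xi]$. Now $QH=0$. Also $e(y)\,DQ[\xi]\,H=0$, because $e(y)$ is carried by the closed classes and the rows of $H$ are constant on each of them. So $Df$ maps into $\mathcal N_y=\{\xi:\xi H(y)=0\}$. On $\mathcal N_y/\mathcal Z\cong\R^T$ it acts as $Q_{TT}$. By (H2), $Df$ is therefore stable on $\mathcal N_y$. Since $De[\dot y]\,H=\dot y$, the space $\mathcal N_y$ is complementary to the range of $De$.

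Choose a smooth frame of the spaces $\mathcal N_y$. It gives coordinates $(y,z)$ near $e(V)$, in which $z$ represents $x-e(y)\in\mathcal N_y$. In these coordinates $\dot x=f_n(x)$ reads
\begin{equation}
\label{eq:normal}
\dot y=a(y,z)+\eps_nh_n^y(y,z),\qquad \dot z=A(y)z+b(y,z)+\eps_nh_n^z(y,z).
\end{equation}
Here $A(y)$ is stable, and $a,b$ are smooth and $O(|z|^2)$. The functions $h_n^y,h_n^z$ converge in $C^1$, and the limit of $h_n^y$ at $z=0$ is $\bar f$.

On the right side, replace $y$ by a smooth function of $y$ that is the identity on $V$, takes values in a slightly larger convex set, and is constant far away. The equations then descend to a large torus. Theorem~\ref{thm:persist} gives an invariant graph with $z_n\to0$ in $C^1$. Its invariance equation is $\dot z=Dz_n\,\dot y$, which gives $A(y)z_n=O(|z_n|^2+\eps_n)$ on $V$. Hence $z_n=O(\eps_n)$. Together with $Dz_n\to0$, this shows that $\eps_n^{-1}a(y,z_n(y))\to0$ in $C^1(V)$. The first assertion follows, with $e_n$ parametrizing the graph.

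By (F1) and (H1), the sets $\K_n$ approach $e(\Delta(\bar S))$. Along solutions in $\K_n$ we thus have $\dot y=o(1)$, and $w=z-z_n(y)$ satisfies $\dot w=(A(y)+o(1))w$. Let $P(y)$ solve $A^\top P+PA=-I$. For large $n$, the quantity $w^\top P(y)w$ decays exponentially along these solutions. They are bounded and entire, so $w=0$ on $\K_n$.
\end{proof}

\subsection{A crossing experiment}

The following experiment will describe a server that is between two modes. Fix an integer $\nu\ge4$ and rates $\Lambda,\Lambda'>0$ and $\lambda\ge0$. A \emph{chamber} is a single loss server with service distribution $G$. It is offered Poisson streams of jobs of sizes $1$, $3$ and $\nu$, at rates $d\lambda$, $\Lambda$ and $\Lambda'$. Jobs of size $1$ are \emph{tokens}. Two renewal processes with interarrival distribution $G$ run independently of each other and of the chamber. One starts afresh at time $0$ and gives the \emph{backward epochs}. The other is stationary and gives the \emph{forward epochs}.

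The experiment has an origin and a destination, each of which is \emph{loose} or \emph{tight}. A loose end tolerates an occupied volume of at most $1$, and a tight end tolerates only an empty chamber. The experiment fails at a backward epoch at which the origin tolerates the chamber's contents. It succeeds at a forward epoch at which the destination does. It stops at the first failure or success. We name the success probabilities as follows.
\begin{center}
\begin{tabular}{llccc}
origin & destination & capacity & start empty & start with one token\\ \hline
loose & loose & $2$ & $p_0$ & $p_1$\\
loose & tight & $\nu$ & $p_0'$ & $p_1'$\\
tight & loose & $\nu$ & $p''$ &
\end{tabular}
\end{center}
An initial token has a residual service time with density $\ol G$. These five numbers are absorption probabilities of finite chains that are absorbed almost surely. They are positive, and continuous in $\lambda\ge0$. Put
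\[
\chi=p_1/p_0,\qquad \kappa=p_1'/p_0'.
\]
An additional subscript $k$ means that $G=G_k$.

\begin{lem}
\label{lem:sep}
One can choose $\nu,\Lambda,\Lambda'$ so that, as $\lambda\to0$, each $\chi_k$ tends to $1$ and $\kappa_1,\dots,\kappa_K$ tend to distinct limits $\kappa_1^0,\dots,\kappa_K^0\in(0,1)$.
\end{lem}

\begin{proof}
By continuity we may set $\lambda=0$. Then nothing enters a chamber of capacity $2$, so $p_0=p_1$.

Consider the loose-to-tight experiment and let $\Lambda'\to\infty$. Once no token is present, both kinds of epoch stop the experiment under the same condition, namely that the chamber is empty. Departure rates are bounded, so the expected time spent empty in any bounded interval tends to $0$. The remaining duration therefore tends to infinity in probability. Meanwhile the two renewal phases converge to independent copies of their stationary law, independent of the chamber. By symmetry, the success probability from any token-free state tends to $1/2$. Success is impossible while the token is present. Hence $p_0'\to1/2$ and $p_1'\to(1-q)/2$, where $q$ is the probability of failure before the token leaves.

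Next let $\nu\to\infty$. While the token is present, only jobs of size $3$ enter. So $q$ tends to
\[
q_G(\Lambda)=\Prob\big(\text{for some }i\ge1,\ T_i<R\text{ and the queue is empty at }T_i\big)\in(0,1).
\]
Here $T_i=S_1+\dots+S_i$ with $S_i\sim G$, the variable $R$ has distribution function $G^e(t)=\int_0^t\ol G$, and the queue is an initially empty $M/G/\infty$ queue with arrival rate $\Lambda$. All of these are independent. The queue is empty at time $t$ with probability $e^{-\Lambda G^e(t)}$. It suffices to show, for any two of our distributions, say $G_1$ and $G_2$, that $q_{G_1}(\Lambda)\ne q_{G_2}(\Lambda)$ for all large $\Lambda$. We then choose $\Lambda$, $\nu$ and $\Lambda'$ large, in that order.

Phase-type densities are entire functions, so
\[
G_1'(t)-G_2'(t)=a\,t^{n-1}+O(t^n)\qquad(t\downarrow0)
\]
for some $a\ne0$ and $n\ge1$. Let $t_0=2(n+1)\Lambda^{-1}\log\Lambda$. We split $q_G$ according to the first index $i$ at which the event occurs.

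The case $T_i>t_0$ contributes at most $e^{-\Lambda G^e(t_0)}\sum_i\Prob(T_i<R)=O(\Lambda^{-n-1})$.

The case $i=1$, $T_1\le t_0$ contributes $\int_0^{t_0}G'(t)(1-G^e(t))e^{-\Lambda G^e(t)}\,dt$. On $[0,t_0]$ we have $G^e(t)=t+O(t_0^2)$ and $G_1^e-G_2^e=O(t_0^{n+1})$. The contributions for $G_1$ and $G_2$ thus differ by
\[
a\,(n-1)!\,\Lambda^{-n}(1+o(1))+O(\Lambda t_0^{n+2}).
\]

The remaining event, that $i\ge2$ and $T_i\le t_0$, requires $S_1,S_2\le t_0$. Couple the two experiments with the same arrival times. Couple $R$, the $S_i$ and the service times, all truncated at $t_0$, by independent maximal couplings. Each coupling fails with probability $O(t_0^n)$. If the event occurs in only one experiment, then the coupling fails for a variable used there by time $t_0$. In addition, one of $S_1,S_2$ other than that variable is at most $t_0$, which has probability $O(t_0)$. The mean number of service times used is $\Lambda t_0$, and $S_i$ is used with probability at most $G(t_0)^{i-1}$. By a union bound, the two probabilities differ by $O(t_0^{n+1}\log\Lambda)$.

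Altogether $q_{G_1}(\Lambda)-q_{G_2}(\Lambda)\sim a\,(n-1)!\,\Lambda^{-n}$.
\end{proof}

\subsection{Approximation}

Fix $\nu,\Lambda,\Lambda'$ as in Lemma~\ref{lem:sep}, and let $\lambda>0$. Let $\beta\in(0,1)$ solve $\beta=\lambda(1-\beta^d)$, and put $Z=1-\beta+\chi\beta$. Define $\Phi:[0,\infty)\to[\beta,\infty)$ and $\gamma$ by
\begin{equation}
\label{eq:gamma}
\Phi(\theta)-\beta+\chi\lambda\big(\Phi(\theta)^d-\beta^d\big)=Z\theta,\qquad
\gamma(\theta)=\log\frac{1+\kappa\lambda d\,\Phi(\theta)^{d-1}}{1+\chi\lambda d\,\Phi(\theta)^{d-1}}.
\end{equation}
Then $\Phi(0)=\beta$, $\Phi(1)=1$, and $\Phi=\mathrm{id}+O(\lambda)$ in $C^2[0,1]$. The function $\gamma$ is bounded and analytic on $[0,\infty)$. Write $\boldsymbol\gamma=(\gamma_1,\dots,\gamma_K)$. Inequalities between vectors are meant in every coordinate.

\begin{lem}
\label{lem:approx}
For every sufficiently small $\lambda$ the following holds. Given $\eta_1\in(0,1)$ and finitely many $C^1$ maps $\varphi:\Delta_m\to\R^K$, there are vectors
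\[
0=\vartheta_0<\vartheta_1<\dots<\vartheta_I<\eta_1\mathbf 1\quad\text{in }\R^{m+1}
\]
such that each $\varphi$ is within $\eta_1$ in $C^1$ of a nonempty finite sum of terms
\begin{equation}
\label{eq:term}
\boldsymbol\gamma(\vartheta_i\cdot c)-\boldsymbol\gamma(\vartheta_{i'}\cdot c),\qquad 1\le i,i'\le I.
\end{equation}
Terms may be repeated.
\end{lem}

\begin{proof}
Fix $t>0$, put $\theta=\lambda^{-1/(d-1)}(t+t^d)$, and let $\lambda\to0$. By \eqref{eq:gamma}, $\lambda^{1/(d-1)}\Phi_k(\theta)\to t$. Hence
\[
\gamma_k(\theta)\to\log\frac{1+\kappa_k^0\omega}{1+\omega},\qquad \omega=d\,t^{d-1}.
\]
As functions of $\omega>0$, these limits and the constant $1$ are linearly independent, since the $k$th derivative in the list is the only one with a pole at $-1/\kappa_k^0$. Independence is witnessed by a determinant of values at finitely many points. So $1,\gamma_1,\dots,\gamma_K$ are linearly independent for small $\lambda$.

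It follows that, for each $n\ge1$, the vectors $\boldsymbol\gamma^{(n)}(\theta)$ span $\R^K$ as $\theta$ ranges over any open interval. Otherwise a nontrivial combination of the $\gamma_k$ would, by analyticity, be a bounded polynomial on $[0,\infty)$, and hence a constant.

Polynomials are dense in $C^1(\Delta_m)$. On $\Delta_m$ they are spanned by the powers $(\xi\cdot c)^n$ with $\xi>0$ and $n\ge1$. We may therefore assume that each $\varphi$ is a finite sum of terms $a\,\boldsymbol\gamma^{(n)}(\theta)(\xi\cdot c)^n$, with $a\in\R$ and with base points $\theta\in(0,\eta_1)$ that are all different. Since $\mathbf 1\cdot c=1$, such a term is the $C^1$ limit, as $t\downarrow0$, of
\[
\lfloor at^{-n}\rfloor\sum_{j=0}^n(-1)^{n-j}\binom nj\,\boldsymbol\gamma\big((\theta\mathbf 1+jt\xi)\cdot c\big).
\]
The coefficients are integers with sum zero, so this is a sum of terms \eqref{eq:term}. For small $t$, all the vectors $\theta\mathbf 1+jt\xi$ that occur are strictly ordered and lie between $0$ and $\eta_1\mathbf 1$. An empty sum can be replaced by a term with $i=i'$.
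\end{proof}

\section{Construction of the system}
\label{sec:build}

We choose $\lambda,\eta_1,\delta,\zeta,\eps$ small and then $L$ large, in this order. Every condition on $\lambda$, and every constant in a bound $O(\lambda)$, will be independent of the later choices.

Let $q^\pm_{\sigma,k}$ be the rates of $g_k$. Apply Lemma~\ref{lem:approx} to obtain $\vartheta_1,\dots,\vartheta_I$ and sums $\Gamma_\sigma^\pm$ of terms \eqref{eq:term}, whose components satisfy
\begin{equation}
\label{eq:target}
\Big\|\Gamma^\pm_{\sigma,k}-\log\frac{q^\pm_{\sigma,k}}{p_{0,k}Z_k}\Big\|_{C^1}<\eta_1\qquad(1\le\sigma\le m,\ 1\le k\le K).
\end{equation}

\paragraph{Modes.}
We arrange \emph{modes} $a=1,\dots,M$ on a path. A mode is tight or loose, and a loose mode has a \emph{level} between $1$ and $I^*=2I+1+m$. Each directed edge $a\to a\pm1$ carries a constant $\mu_a^\pm>0$. The path consists of \emph{blocks} $0,\dots,m$, with a \emph{channel} between each two consecutive blocks.

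Block $\sigma$ has $I+1$ loose modes, with positive weights $\alpha_a$ that sum to one. For $1\le i\le I$ it has one mode of level $2i-1$ and weight $\vartheta_{i,\sigma}-\vartheta_{i-1,\sigma}$. Its last mode has level $2I+1+\sigma$ and weight $1-\vartheta_{I,\sigma}$. For a block mode $a$, we set $\mu_a^\pm=1/\alpha_a$ on edges within the block, and $\mu_a^\pm=\zeta/\alpha_a$ on edges into a channel.

A \emph{valve} $(i,i')$ is a string of three modes: a loose mode of level $2i$, a tight mode, and a loose mode of level $2i'$. The channel between blocks $\sigma-1$ and $\sigma$ has two arms. The first, read outward from block $\sigma-1$, has one valve $(i,i')$ for each term \eqref{eq:term} of $\Gamma_\sigma^+$. The second, read outward from block $\sigma$, has one for each term of $\Gamma_\sigma^-$. The \emph{central edge}, which joins the two arms, has constant $\delta$ in both directions. All other edges out of channel modes have constant $1$.

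\paragraph{Sizes.}
Let $s=2I^*+2$. The \emph{room} of mode $a$ is $\rho_a=0$ if it is tight, and $\rho_a=s+i$ if it is loose of level $i$. Let $\nu_a=2$ if $a$ and $a+1$ are both loose, and $\nu_a=\nu$ otherwise. Take $C$ even. There are $2M$ \emph{large} classes, with sizes $\ell_a,r_a$ defined by
\begin{equation}
\label{eq:sizes}
\ell_1=C/2+1,\qquad \ell_a+r_a=C-\rho_a,\qquad \ell_a+r_{a+1}=C-\big((\nu_a+1)s-1\big).
\end{equation}
Since $\rho_a+\rho_{a+1}\le3s-2<(\nu_a+1)s-1$, we have
\begin{equation}
\label{eq:order}
r_M<\dots<r_1<C/2<\ell_1<\dots<\ell_M,\qquad \ell_{a+1}+r_a>C.
\end{equation}
Take $C$ so large that $r_M>C/3$. Then a server holds at most two large jobs. There are also three \emph{small} classes, of sizes $s$, $3s$ and $\nu s$. Jobs of size $s$ are the tokens.

\paragraph{Arrival rates.}
The small classes have rates $\lambda$, $\Lambda/d$ and $\Lambda'/d$. The large class of size $b$ has rate $Lw(b)$, where $w(\ell_M)=1$ and
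\begin{equation}
\label{eq:rates}
\frac{w(\ell_{a-1})}{w(\ell_a)}=\eps\mu_a^-,\qquad \frac{w(r_1)}{w(\ell_1)}=\eps^2,\qquad \frac{w(r_{a+1})}{w(r_a)}=\eps\mu_a^+ .
\end{equation}
The system does not depend on $k$.

\section{Reduction of the mean-field equation}
\label{sec:reduce}

Fix $G=G_k$ and drop the subscript. We check the hypotheses of Lemma~\ref{lem:avg} on three time scales and compute each averaged field. We then combine the three reductions.

\subsection{Replacement of large jobs}
\label{sec:one}

Write the field \eqref{eq:mfe} as $L(f^{\mathrm I}+L^{-1}h)$, where $f^{\mathrm I}$ contains the admissions of large jobs. Call a state \emph{saturated} if its vacancy is less than $r_M$. Each saturated state is a closed class of $f^{\mathrm I}$. The other states form $T$, and $e=e^{\mathrm I}$ is the inclusion.

Under $f^{\mathrm I}$ the mass $x(T)$ is nonincreasing. The mean number of large jobs per server is bounded, and it increases at rate at least $w(r_M)x(T)$. So $x(T)=0$ along entire solutions in the simplex, which gives (H1).

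At any $e(y)$, even outside the simplex, $W_v=d$ for all $v\ge r_M$. Thus $Q_{TT}$ is triangular with negative diagonal, and $\mathcal Z=\{0\}$. So (H2) holds, and the neighborhood $V^{\mathrm I}$ may be as large as we wish.

The averaged field $f^{\mathrm{II}}_\eps$ lives on the saturated states. It consists of the admissions of small jobs, the phase changes and the departures, each followed by an instantaneous refill. In a refill, large jobs are added one at a time until none fits. Each is drawn from the sizes that fit, with probabilities proportional to $w$. By \eqref{eq:rates} these probabilities are smooth at $\eps=0$, where the largest size that fits is always drawn.

\subsection{Tokens and changes of mode}
\label{sec:two}

We now regard $f^{\mathrm{II}}_\eps$ as a perturbation of $f^{\mathrm{II}}_0$. Say that a server is \emph{in mode $a$} if its large jobs have sizes $\ell_a$ and $r_a$. A loose mode has room for one token and for no other small job. A tight mode has room for none. By \eqref{eq:order}, at $\eps=0$ a large job that leaves a server in mode $a$ is replaced by one of the same size. So the modes are closed classes. Let $T$ consist of the other saturated states.

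From any state in $T$, let all small jobs depart. After the refills there are two large jobs, and one of them has some size $r_a$. When the other departs, it is replaced by $\ell_a$. These transitions have rates that do not depend on $x$, and all rates are bounded. Hence $Q_{TT}$ is stable, and $x(T)$ decays exponentially along solutions in the simplex.

On the face $x(T)=0$, the field is $xQ_0+\lambda n(x)$. The generator $Q_0$ renews the two large jobs and lets a token depart. The term $\lambda n(x)$ admits tokens and preserves the mode masses, and $\|Dn\|\le2d^2$ in the $\ell^1$ norm. On vectors that sum to zero on each mode, $\|\xi e^{tQ_0}\|_1\le C_0e^{-c_*t}\|\xi\|_1$, where $C_0$ and $c_*>0$ depend only on the phase representation of $G$. We require $2d^2C_0\lambda<c_*$. By Gronwall's inequality, solutions with equal mode masses then approach each other exponentially. The same estimate holds for the linearized equation on $\mathcal Z$. This proves (H1) and (H2). Denote the equilibria by $e^{\mathrm{II}}(y)$ and the neighborhood by $V^{\mathrm{II}}$. Neither depends on $\zeta$ or $\eps$.

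For a loose mode put $\omega_a(y)=\lambda W_{\rho_a}(e^{\mathrm{II}}(y))$. Within a mode, the frozen chain is a product of two renewal phase chains and one place for a token. In equilibrium the three are independent. A token is present with probability $\omega_a/(1+\omega_a)$, and its residual service time then has density $\ol G$. Each of the two large jobs is renewed at mean rate one.

To first order in $\eps$, a server in mode $a$ makes two kinds of error. At rate $\eps\mu_a^+$ it replaces $r_a$ by $r_{a+1}$, and at rate $\eps\mu_a^-$ it replaces $\ell_a$ by $\ell_{a-1}$. We follow the frozen chain after an error of the first kind.

The server holds $\ell_a$ and $r_{a+1}$. By \eqref{eq:sizes}, small jobs see a chamber of capacity $\nu_a$, in units of $s$. Whenever a small job fits, the vacancy is at least $2s-1$. This exceeds every $\rho_{a'}$, so $W=d$, and the small classes arrive at rates $d\lambda$, $\Lambda$ and $\Lambda'$. When $\ell_a$ departs, it is replaced by $\ell_{a+1}$ if the small jobs occupy at most $\rho_{a+1}$, and by $\ell_a$ otherwise. When $r_{a+1}$ departs, it is replaced by $r_a$ if they occupy at most $\rho_a$, and by $r_{a+1}$ otherwise. At the moment of the error the job $r_{a+1}$ is fresh, while the phase of $\ell_a$ and the token are in equilibrium. This is the crossing experiment with origin $a$ and destination $a+1$. The second kind of error is symmetric.

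The averaged field $f^{\mathrm{III}}_\zeta$ is therefore that of a birth--death chain on the modes, in which the rate of $a\to a\pm1$ is
\begin{equation}
\label{eq:moderates}
\mu_a^\pm\times
\begin{cases}
p_0\,\phi_a(y)&\text{if both modes are loose},\\[2pt]
p_0'\,\phi_a'(y)&\text{if the destination is tight},\\[2pt]
p''&\text{if $a$ is tight},
\end{cases}
\qquad
\phi_a=\frac{1+\chi\omega_a}{1+\omega_a},\quad \phi_a'=\frac{1+\kappa\omega_a}{1+\omega_a}.
\end{equation}
The computation uses only the linear equations of the frozen chain. So \eqref{eq:moderates} also holds on $V^{\mathrm{II}}$, if this neighborhood is small enough.

\subsection{Blocks and channels}
\label{sec:three}

The field $f^{\mathrm{III}}_\zeta$ is affine in $\zeta$. At $\zeta=0$ the blocks are closed classes, and the channel modes form $T$. The rates out of channel modes are bounded above and below by positive constants. So $Q_{TT}$ is stable and $y(T)$ decays exponentially. It remains to study the face $y(T)=0$, on which no mass is in a tight mode.

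Evaluate $F_v$ at $e^{\mathrm{II}}(y)$. The servers holding a token are those of vacancy at most $s$. The mass at level $i$ without a token is $F_{s+i}-F_{s+i-1}$. The mass at level $i$ with a token is $\lambda W_{s+i}$ times this, namely $\lambda(F_{s+i}^d-F_{s+i-1}^d)$. Summing over all levels gives $F_s=\lambda(1-F_s^d)$, so $F_s=\beta$. Put $z_a=y_a\phi_a(y)$. Summing over the levels up to $i$ gives
\begin{align}
\sum_{a:\ \text{level}\le i}y_a&=F_{s+i}-\beta+\lambda(F_{s+i}^d-\beta^d),\label{eq:cumy}\\
\sum_{a:\ \text{level}\le i}z_a&=F_{s+i}-\beta+\chi\lambda(F_{s+i}^d-\beta^d).\label{eq:cumz}
\end{align}
In particular $\sum_az_a=Z$.

\paragraph{Equilibria.}
The flux from $a$ to a neighbor in its block is $p_0z_a/\alpha_a$. At an equilibrium, $z_a/\alpha_a$ is thus constant on each block. This means that $z_a=Zc_\sigma\alpha_a$ on block $\sigma$, for some $c\in\Delta_m$. Let $\Theta_{i,\sigma}\in[0,1]$ be the total weight in block $\sigma$ of the modes of level at most $i$. By \eqref{eq:cumz} and \eqref{eq:gamma},
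\begin{equation}
\label{eq:F}
F_{s+i}=\Phi(\Theta_i\cdot c),\qquad 0\le i\le I^*.
\end{equation}
This expresses $\omega_a$ and $\phi_a$ as smooth functions of $c\in\Delta_m$. The block masses are
\[
\Xi_\sigma(c)=Zc_\sigma\sum_{a\in\text{block }\sigma}\alpha_a/\phi_a(c).
\]
For every $c\in\Delta_m$, level $i$ contributes $(F_{s+i}-F_{s+i-1})(1+\lambda W_{s+i})$ to $\sum_\sigma\Xi_\sigma(c)$, where $F$ is given by \eqref{eq:F}. These contributions sum to one, so $\Xi$ maps $\Delta_m$ into itself.

Since $0\le\Theta_{i,\sigma}\le1$, we have $\|\omega_a\|_{C^2}=O(\lambda)$ uniformly in $a$. The weights in each block sum to one, and so
\begin{equation}
\label{eq:Xi}
\|\Xi-\mathrm{id}\|_{C^2}=O(\lambda).
\end{equation}
For small $\lambda$, the map $\Xi$ is therefore an embedding. By Brouwer's theorem there is an equilibrium with any given block masses, so $\Xi$ is onto. Hence for each $Y\in\Delta_m$ there is exactly one equilibrium $e^{\mathrm{III}}(Y)$ with block masses $Y$, and it corresponds to $c=\Xi^{-1}(Y)$.

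\paragraph{Attraction.}
Take $\lambda$ so small that $|\chi-1|\le1/2$. Then $\phi_a$ and $Z$ lie in $[1/2,3/2]$, so an equilibrium $y^*$ has $y_a^*\le3\alpha_a$. Let $y$ be a solution on the face with the same block masses, and put $\xi=y-y^*$. By \eqref{eq:cumy}, each $F_{s+i}$ is a $1$-Lipschitz function of $y$. Hence $|\phi_a(y)-\phi_a(y^*)|\le\lambda d^2\|\xi\|_1$. Set
\[
\psi_a=\frac{z_a-z_a^*}{\alpha_a}=\frac{\xi_a\phi_a(y)+y_a^*(\phi_a(y)-\phi_a(y^*))}{\alpha_a},\qquad \Sigma_a=\sum_{a'\le a}\xi_{a'}.
\]
The partial sum $\Sigma_a$ vanishes at the last mode of each block. At the other block modes, $\dot\Sigma_a=p_0(\psi_{a+1}-\psi_a)$. Summing by parts over the block modes,
\[
\frac{d}{dt}\,\frac12\sum_a\Sigma_a^2=-p_0\sum_a\xi_a\psi_a\le-p_0\Big(\frac12\sum_a\frac{\xi_a^2}{\alpha_a}-3\lambda d^2\|\xi\|_1^2\Big).
\]
By the Cauchy--Schwarz inequality, $\|\xi\|_1^2\le(m+1)\sum_a\xi_a^2/\alpha_a$. We require $12\lambda d^2(m+1)\le1$. The right side is then at most $-\frac14p_0\sum_a\xi_a^2/\alpha_a$, so $y$ converges exponentially to $y^*$.

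The same quadratic inequality holds for the linearized equation when $Y$ is interior, and by continuity for all $Y\in\Delta_m$. This proves (H1) and (H2).

\paragraph{The averaged field.}
Consider the channel between blocks $\sigma-1$ and $\sigma$, with its rates frozen at the equilibrium corresponding to $c$. No block has a mode of level $2i$ with $i\le I$, so $\Theta_{2i}=\Theta_{2i-1}=\vartheta_i$. By \eqref{eq:F}, a channel mode of level $2i$ has
\[
\omega_a=\lambda d\,\Phi(\vartheta_i\cdot c)^{d-1},\qquad \phi_a'/\phi_a=e^{\gamma(\vartheta_i\cdot c)}.
\]

By the formula for $\bar f$ in Lemma~\ref{lem:avg}, the flux from block $\sigma-1$ to block $\sigma$ is the flux into the channel, with $\zeta$ replaced by $1$, times the probability of crossing the channel. Let $\pi$ be the reversible measure of the chain on the channel and its two end modes, with $\zeta$ replaced by $1$. Normalize it to equal $y^*_a$ at the end in block $\sigma-1$. The \emph{conductance} of an edge is $\pi_a$ times the rate of $a\to a+1$. By the gambler's ruin formula, the flux in question is the reciprocal of the sum of the reciprocal conductances. (It is zero if $c_{\sigma-1}=0$.)

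We follow $\pi_a\phi_a$ along the first arm, using \eqref{eq:moderates}. At the first channel mode it equals $Zc_{\sigma-1}$. It does not change across an edge between two loose channel modes. Across a valve $(i,i')$ it is $\pi_a\phi_a'$ that does not change, so $\pi_a\phi_a$ is multiplied by
\[
\exp\big(\gamma(\vartheta_i\cdot c)-\gamma(\vartheta_{i'}\cdot c)\big).
\]
The conductance of the central edge is therefore $\delta p_0Zc_{\sigma-1}e^{\Gamma_\sigma^+(c)}$. Every other conductance is $c_{\sigma-1}$ times a positive smooth function of $c$ that does not depend on $\delta$. The opposite flux is computed in the same way.

Thus the averaged field satisfies $\bar f(\Xi(c))=\delta\hat g(c)$, where $\hat g$ is the birth--death field with rates
\begin{equation}
\label{eq:qhat}
\hat q_\sigma^\pm=p_0Z\,e^{\Gamma_\sigma^\pm}\,(1+O(\delta))\quad\text{in }C^1(\Delta_m).
\end{equation}
Since $\Xi_\sigma(c)/c_\sigma$ is positive and smooth, $\bar f$ is itself a birth--death field.

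\subsection{Proof of Theorem~\ref{thm:main}}

Let $\iota^0=e^{\mathrm I}\circ e^{\mathrm{II}}\circ e^{\mathrm{III}}\circ\Xi$ and $v_\sigma=s+2I+1+\sigma$. The number $\Theta_{2I+\sigma}\cdot c$ is within $\eta_1$ of $c_0+\dots+c_{\sigma-1}$. By \eqref{eq:target} and \eqref{eq:F}--\eqref{eq:qhat}, we can choose $\lambda$, then $\eta_1$, and then $\delta$, so that for every $k$
\begin{equation}
\label{eq:half}
\|(D\Xi)^{-1}\hat g-g\|_{C^1}<\eta/2,\qquad |B_{v_\sigma}(\iota^0(c))-(c_0+\dots+c_{\sigma-1})^d|<\eta/2 .
\end{equation}

Choose the neighborhoods so that $e^{\mathrm{III}}(V^{\mathrm{III}})$ lies in the interior of $V^{\mathrm{II}}$, and $e^{\mathrm{II}}(V^{\mathrm{II}})$ lies in the interior of $V^{\mathrm I}$. Take a sequence $\zeta_n\downarrow0$. We make the following choices for all $K$ distributions at once.
\begin{enumerate}
\item For fixed $n$ and $\eps$, apply Lemma~\ref{lem:avg} as in Section~\ref{sec:one}. Choose $L$ so large that the embedding and the reduced field are within $\eps^2$ of $e^{\mathrm I}$ and $f_\eps^{\mathrm{II}}$ in $C^1(V^{\mathrm I})$, and so that $\A(f)$ is the image of an invariant set within $\eps^2$ of the simplex.
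\item For fixed $n$, let $\eps\downarrow0$. The field just obtained differs from $f^{\mathrm{II}}_\eps$ by $o(\eps)$, so the lemma applies to it as in Section~\ref{sec:two}. Choose $\eps=\eps_n<\zeta_n$ so small that the three corresponding errors are below $\zeta_n^2$.
\item The resulting field differs from $f^{\mathrm{III}}_{\zeta_n}$ by $o(\zeta_n)$. As $n\to\infty$, the lemma applies to it as in Section~\ref{sec:three}, and gives fields $\bar f_n\to\bar f$.
\end{enumerate}
Let $\iota$ be the composition of the three embeddings with $\Xi$. Put
\[
\tau=\delta\zeta_n\eps_n,\qquad \tilde g=\delta^{-1}(D\Xi)^{-1}\,\bar f_n\circ\Xi .
\]
Then $f\circ\iota=\tau D\iota\,\tilde g$. As $n\to\infty$, we have $\iota\to\iota^0$ and $\tilde g\to(D\Xi)^{-1}\hat g$ in $C^1$. With \eqref{eq:half}, this proves (i) and (iii) for large $n$.

We turn to (ii). The three reductions express $\A(f)$ as the image of an invariant set of $\bar f_n$, and these sets approach $\Delta_m$. By (F1) they approach $\A(\bar f)$. The latter is a compact subset of the interior of $\Delta_m$, because a birth--death chain with rates bounded above and below reaches every state in unit time with probability bounded below. So for large $n$ the invariant set lies in $\Delta_m$, and $\A(f)\subset\iota(\A(\tilde g))$.

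Conversely, an entire solution of $\tau\tilde g$ in $\Delta_m$ is mapped by $\iota$ to a bounded entire solution $x(t)$ of $\dot x=xQ(x)$ in $E(\U)$. We must show that $x(t)$ is nonnegative. On $\iota^0(\Delta_m)$ we have $F_v\ge\beta$ for all $v\ge s-1$. Every job has size at least $s$, so for large $n$ all admission rates are positive on $\iota(\Delta_m)$. Thus $Q(x(t))$ generates a time-inhomogeneous Markov chain, with transition matrices $P(t',t)$, and $x(t)=x(t')P(t',t)$. From any state, this chain is empty one time unit later with probability bounded below. Hence the differences between the rows of $P(t',t)$ tend to zero as $t'\to-\infty$. The vector $x(t')$ is bounded and has total mass one, so $x(t)$ is a limit of probability vectors. This proves (ii).\qed

\section{Sensitivity, metastability and oscillation}
\label{sec:conseq}

\begin{proof}[Proof of Theorem~\ref{thm:sens}]
We may assume $0<P_k<1$. Apply Theorem~\ref{thm:main} with $m=1$, a small tolerance, and the constant rates $q^-_{1,k}=P_k^{1/d}$ and $q^+_{1,k}=1-P_k^{1/d}$. The field $g_k$ is $\dot c_0=P_k^{1/d}-c_0$. So $\A(\tilde g_k)$ is a single point near $c_0=P_k^{1/d}$. The MFE therefore has a globally attracting fixed point $x_k^*$, with $|B_{v_1}(x_k^*)-P_k|<\eta/2$.

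Add a class of size $v_1$ and arrival rate $\lambda'$. If $\lambda'=0$, the mean number of its jobs decays exponentially, so the global attractor in the enlarged state space is still $\{x_k^*\}$. By (F1), for small $\lambda'>0$ we have $|B_{v_1}-P_k|<3\eta/4$ on the global attractor, for every $k$. Every limit point of the stationary laws of $X^N$ is supported on this attractor. Since arrivals are Poisson, the blocking probability of the new class is the stationary mean of $B_{v_1}(X^N)$. The theorem follows.
\end{proof}

For the next two proofs, let $D$ be a compact invariant set that is asymptotically stable for the MFE. Let $U$ be a neighborhood of $D$, open in $\Delta(\U)$, whose closure lies in the basin of $D$. Then $\Psi_t(\ol U)\subset U$ for all $t\ge T_0$, for some $T_0>0$. By \eqref{eq:kurtz}, there is $c_U>0$ such that for large $N$
\begin{equation}
\label{eq:trap}
\Prob\big(X^N(jT_0)\notin U\mid X^N(0)=x\big)\le je^{-c_UN}\qquad(x\in U,\ j\ge1).
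\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Use Remark~\ref{rem:ball} with $K=m=1$ and a field that has exactly $2n-1$ zeros, all simple. Then $n$ of them are stable and the others are unstable, and the same is true of $\tilde g$. Every fixed point of the MFE lies in $\A(f)$. By Theorem~\ref{thm:main}(ii) and (F2), exactly $n$ are asymptotically stable.

Apply \eqref{eq:trap} to disjoint neighborhoods of two of them. For small $c_*>0$, chains started in these neighborhoods are at total variation distance $1-o(1)$ at some time larger than $e^{c_*N}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
Use Remark~\ref{rem:ball} with $K=1$, $m=2$, and a rescaled copy of the field $\dot r=r(1-r^2)$, $\dot\theta=1$ on the disc $r\le2$. This field is structurally stable. So for small $\eta$ the set $\A(f)$ consists of one fixed point $x^*$, one periodic orbit $O$, and solutions that run from $x^*$ to $O$. By (F2), $O$ is asymptotically stable. Fix $U$, $T_0$ and $c_U$ as above for $D=O$. We show that the stationary probability of $U$ tends to one. The argument compares entrance and exit costs, in the manner of Freidlin and Wentzell \cite{fw}.

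A state of positive mass has $W>0$ at its vacancy, and the transition graph on $\U$ is irreducible. So $x^*$ gives positive mass to every state. Near $x^*$, the total jump rate of $X^N$ is therefore of order $N$, and each possible transition is the next one with probability at least some $p_*>0$. Two lattice points within distance $r$ of $x^*$ can be joined by at most $C_1rN$ transitions that stay within $C_1r$ of $x^*$, where $C_1$ depends only on $\U$. Choose $r$ so small that these bounds apply, that $C_1rN$ such jumps take mean time at most $1/2$, and that $C_1r\log(1/p_*)<c_U/2$.

Pick a point $x'$ in the basin of $O$, within $r/2$ of $x^*$. From any lattice point within $r$ of $x^*$, the chain reaches a lattice point nearest to $x'$ within unit time with probability at least $\frac12e^{-c_UN/2}$.

The limit set of any solution of the MFE contains $x^*$ or $O$. By compactness and \eqref{eq:kurtz}, the chain enters $U$ or the $r$-neighborhood of $x^*$ within a bounded time, with probability $1-o(1)$ uniformly in the initial state. Solutions from $\ol U$, and from a small neighborhood of $x'$, converge uniformly to $O$. By the strong Markov property there is therefore a fixed time $T=jT_0$ such that, for large $N$ and every $x$,
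\[
\Prob\big(X^N(T)\in U\mid X^N(0)=x\big)\ge\tfrac14e^{-c_UN/2}.
\]
In the stationary regime, this and \eqref{eq:trap} give
\begin{align*}
\tfrac14e^{-c_UN/2}\,\Prob(X^N(0)\notin U)&\le\Prob(X^N(0)\notin U,\ X^N(T)\in U)\\
&=\Prob(X^N(0)\in U,\ X^N(T)\notin U)\le je^{-c_UN}.
\end{align*}
So every limit point of the stationary laws is an invariant measure carried by $\ol U$. It must be the unique invariant probability measure on $O$.

Finally, let $V_1,V_2$ be the stationary vacancies of two given servers. By exchangeability,
\[
\mathrm{Cov}\big(\mathbf 1\{V_1<v_1\},\mathbf 1\{V_2<v_1\}\big)=\mathrm{Var}\big(F_{v_1-1}(X^N)\big)+O(1/N).
\]
This converges to the variance of $F_{v_1-1}$ along $O$. Along the cycle, $c_0$ varies by an amount that is bounded below as $\eta\to0$. By Theorem~\ref{thm:main}(iii), the limit is positive for small $\eta$.
\end{proof}

\section{Concluding Remarks}
\label{sec:concl}

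For phase-type service times, the mean-field limit over finite time intervals extends from one job size to several. Uniqueness, global stability and insensitivity of the fixed point do not hold in general, and neither does asymptotic independence in the steady state. A positive theorem for several sizes must therefore restrict the sizes or the loads.

Our systems are far from normal operating conditions. They have many classes, with widely separated arrival rates, and almost all large jobs are blocked. The proof gives no useful bound on $C$ or on the time scale $1/\tau$. We do not know whether multiple equilibria or oscillations can occur with two sizes, or when the offered load $\sum_j\lambda_jb_j$ is below $C$. We have also not treated distributions that are not of phase type, for which the MFE is infinite-dimensional.

\end{document}
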